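\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Dir}{\mathsf{D}}
\newcommand{\Tr}{\operatorname{Tr}}
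\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Sample complexity of high-dimensional multi-reference alignment\\ with non-rigid deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a signal on the circle from noisy copies, each of
which is rotated and also warped by an unknown diffeomorphism. The signal is
Gaussian with a flat spectrum and is observed at $K$ Fourier frequencies, with
a noise variance $\sigma^2$ that is a fixed power of $K$. The warps are
arbitrary members of a H\"older ball of smoothness $s>1$, chosen independently
of the signal and noise, that displace points by at most $A=K^a$ pixels, where
$0<a<1$. Up to a factor $K^{o(1)}$ and away from the phase boundaries, we
determine the number of samples needed for consistent recovery modulo a global
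sign and a warp of small strain. It is $\sigma^2$ when
$\sigma^2\ll KA^{-1/s}$. Above this noise level and for $s\geq2$, it is
$\sigma^6A^{3/2}/K$ if $A\ll K^{2/3}$, and $\sigma^8A^2/K^2$ if
$A\gg K^{2/3}$. In the last regime, three moments no longer suffice at any
polynomial precision, for a least favorable law of the warps. For $s<2$ we
obtain a corresponding formula in which any moment order from three upwards can
occur. Our estimators are not computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

In multi-reference alignment (MRA), one wishes to recover a signal from many
noisy copies, each moved by a rotation that is not observed. The model is the
usual testing ground for the statistical theory of cryo-electron microscopy
(cryo-EM). Its central result is that a generic signal is determined by three
moments and by no fewer, so that in high noise the sample size must grow as
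$\sigma^6$ \citep{perry,bnr}. \citet{dfz} made the dependence on the dimension
explicit. For a periodic function with $K$ Fourier frequencies of roughly unit
magnitude, and a large enough sample size $N$, they showed that the minimax
squared error has order $\sigma^6/N$ when $\sigma^2\gtrsim K$, and
$K\sigma^2/N$ when $\sigma^2\lesssim K/\log K$.

The assumption that the copies are rigid becomes harder to justify as $K$
grows. A copy that is stretched by a fraction $\eta$ has features displaced by
about $\eta K$ pixels, so even a slight flexibility scrambles the Fourier phases
once $K\gg1/\eta$. Molecules are flexible, and this limits the resolution of
cryo-EM in practice \citep{punjani}. The same difficulty, under the name of time
warping, is a basic problem of functional data analysis \citep{kneip,marron}.
\citet{hirn} and \citet{yin} raised the problem of MRA with diffeomorphisms and
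studied the case of global dilations. In the general problem, each sample
carries an infinite-dimensional nuisance parameter, the bispectrum is not an
invariant, and in high noise the warps cannot be estimated. It is not evident
that a number of samples polynomial in $K$ and $\sigma$ is enough.

We show that it is enough for a Gaussian signal with a flat spectrum, and we
find the exponent. Measure length in pixels, so that the circle has
circumference $2\pi K$. Each sample is warped by its own map
\[\psi(x)=x+\alpha+A\,h(x/K),\qquad \|h\|_{C^s}\leq1,\]
and its first $K$ Fourier frequencies are observed with noise variance
$\sigma^2$. The warps need not follow any distribution, but they may not depend
on the signal or the noise. We take $A$ and $\sigma^2$ to be fixed positive
powers of $K$, with $A\ll K$. Here $\ll$ means smaller by a power of $K$.

\begin{Theorem*}[Informal]
Let $s>1$ and $\ell_s=KA^{-1/s}$. Up to a factor $K^{o(1)}$, the number of
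samples that is necessary and sufficient for consistent recovery, modulo a
global sign and a warp of strain $O(A/K)$, is as follows.
\begin{enumerate}[(a)]
\item (High noise) If $\sigma^2\gg\ell_s$, it is
$A\sigma^{2m}/\ell_*^{m-2}$. Here $\ell_*=\ell_{\min(s,2)}$, and we assume that
$\ell_*^{m-3}\ll A\ll\ell_*^{m-2}$ for an integer $m$. For $s\geq2$ this reads
\[\frac{\sigma^6A^{3/2}}{K}\quad\text{if }A\ll K^{2/3},\qquad\qquad
\frac{\sigma^8A^2}{K^2}\quad\text{if }A\gg K^{2/3}.\]
\item (Low noise) If $\sigma^2\ll\ell_s$, it is $\sigma^2$, as it would be for
known warps.
\end{enumerate}
\end{Theorem*}

\noindent The precise statements are Theorems \ref{thm:high} and \ref{thm:low}.
As $A$ decreases towards one pixel, the boundary between the regimes moves to
$\sigma^2=K$ and the high-noise sample size moves to $\sigma^6/K$. This is the
point at which the rigid error rate $\sigma^6/N$ equals the signal energy. At
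the other extreme, the $\sigma^6$ law fails. For twice differentiable warps of
strain $\eta=A/K$, third moments suffice up to the bandlimit
$K\approx\eta^{-3}$, and fourth moments are needed beyond it. Theorem
\ref{thm:moments} shows that, for a suitable law of the warps, the first three
moments are then of no use for recovery even at any polynomial precision. The
order $m$ is unbounded as $s$ approaches 1 and $A$ approaches $K$.

The formula has a simple interpretation. On a window of length $\ell_*$, a warp
is affine to within a pixel. Consider $j$ points in such a window. The unknown
stretch leaves only $1/\eta$ distinguishable values for the overall size of the
configuration, but it preserves $j-2$ ratios, each with $\ell_*$
distinguishable values. Hence about
\begin{equation}\label{eq:Dj}
D_j=\ell_*^{j-2}/\eta
\end{equation}
correlations of order $j$ survive the warping, and each is measured with
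variance $\sigma^{2j}/N$. The order $m$ is the first for which $D_m$ exceeds the
number $K$ of unknowns, and the sample size solves $ND_m/\sigma^{2m}=K$.

The work lies in showing that this count is correct. For the upper bound, we
test each candidate for a short piece of the signal by summing a Hermite
polynomial of its correlation with the data over all positions and stretches.
We show that the unrelated parts of the signal are negligible in this sum, for
all candidates at once, as soon as $D_m\gg K$. A rigidity lemma then shows that
only true pieces pass the test, and the pieces are glued together. For the lower
bound, a small divergence per sample is not available, because the lower-order
moments are measured very accurately. We show instead that these moments lie
extremely close to a space of dimension $o(K)$. Both their dimension and the
strength of the higher moments are controlled by one geometric quantity, the
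length of the set on which two independent warps agree to within a pixel.

\subsection{Further related literature}

The link between moments and high-noise sample complexity in fixed dimension is
developed for general compact groups by \citet{bandeira}. Moment methods for
more general latent linear maps, in the limit of low signal-to-noise ratio, are
studied by \citet{balanov}. \citet{romanov} considered high-dimensional rigid
MRA with a Gaussian signal and located the noise level up to which the unknown
shifts are free. We follow them in modeling a generic signal as Gaussian and in
proving lower bounds through mutual information. \citet{yin} recover a signal
under random translations and uniformly distributed dilations by unbiasing the
bispectrum. Deformable templates with a probability model for the deformations
are treated by \citet{allassonniere}, and \citet{yun} estimate the mean and
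covariance of a continuously heterogeneous structure from projections. None of
these works determines how the sample size under non-rigid warps depends jointly
on the noise and the resolution.

Several of our tools are borrowed. Assembling a random signal from overlapping
pieces is the principle of shotgun sequencing \citep{motahari}. Our rigidity
lemma rests on the fact that an approximately multiplicative function is close
to a character, as do the linearity test of \citet{blr} and the stability lemma
for bispectrum inversion of \citet{dfz}. We prove it by concentration
compactness \citep{lions}. We also use the chaos bound of \citet{kmr}, the
median of means \citep{lugosi}, and the covering bound on information of
\citet{yang}.

\subsection{Outline}

Section \ref{sec:model} defines the model and states the results. Section
\ref{sec:prelim} reduces estimation to the testing of short pieces of the
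signal. Sections \ref{sec:mom} and \ref{sec:match} construct the tests in high
and low noise. Section \ref{sec:lower} proves the lower bounds. The longer proofs
of lemmas are in the appendices.

\subsection{Notation}

We let $K\to\infty$ with all exponents fixed, and inequalities are claimed for
large $K$. The constants $C,c>0$ do not depend on $K$ or on the warps. We write
$x\preceq y$ if $x\leq y\log^CK$, and $O(K^{-\infty})$ for a quantity that is
$O(K^{-B})$ for every $B$. An event holds with \emph{overwhelming probability}
if it fails with probability $O(K^{-\infty})$. The $L^2$, operator and
Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. On
a circle, $|x|$ is the distance to 0. A Fourier multiplier is denoted by the
same letter as its symbol. The \emph{strain} of a map $\psi$ is
$\|\psi'-1\|_\infty$.

\section{Model and main results}\label{sec:model}

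Let $\T=\R/2\pi K\Z$, whose Fourier frequencies are $\xi\in K^{-1}\Z$. Let
$\cH\subset L^2(\T)$ be the $(2K+1)$-dimensional space of real functions with
frequencies $|\xi|\leq1$, and let $P$ be the orthogonal projection onto $\cH$.
The underlying object is a standard white noise $F$ on $\T$, meaning that its
coefficients in the real Fourier basis are independent $\Normal(0,1)$ variables.
The signal to be estimated is its image at the resolution of the detector,
\[f=PF\sim\Normal(0,I_\cH).\]

Fix $s>1$, $a\in(0,1)$ and $v>0$, and set
\[A=K^a,\qquad\sigma^2=K^v,\qquad\eta=A/K,\qquad\ell_s=KA^{-1/s},\qquad
\ell_*=\ell_{\min(s,2)}.\]
With $q=\lceil s\rceil-1$, let $\|h\|_{C^s}$ be the maximum of
$\|h\|_\infty,\ldots,\|h^{(q)}\|_\infty$ and the $(s-q)$-H\"older seminorm of
$h^{(q)}$. The class of warps is
\[\Psi=\Big\{\psi(x)=x+\alpha+Ah(x/K):\ \alpha\in\T,\ h\text{ smooth and
$2\pi$-periodic},\ \|h\|_{C^s}\leq1\Big\}.\]
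These are diffeomorphisms of strain at most $\eta$. They act by the unitary
operators $U_\psi F=\sqrt{\psi'}\,F\circ\psi$, and we observe
\begin{equation}\label{eq:model}
y^{(i)}=X_i+\sigma\eps^{(i)},\qquad X_i=PU_{\psi_i}F,\qquad i=1,\ldots,N.
\end{equation}
Here $\psi_1,\ldots,\psi_N\in\Psi$ are unknown, and the
$\eps^{(i)}\sim\Normal(0,I_\cH)$ are independent of each other and of $F$.

When the warps are rotations, (\ref{eq:model}) is the continuous MRA model with
a Gaussian signal. A general warp mixes neighboring frequencies and does not
preserve $\cH$, which is why we let the object extend beyond the band of the
detector. With this convention $X_i\sim\Normal(0,I_\cH)$ for every $\psi_i$, so
the warp cannot be read off from an edge of the spectrum. We will see in
(\ref{eq:transfer}) that $X_i$ is uniformly close to $f\circ\psi_i$.

As the warps have no known distribution, we measure the error after
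registration:
\begin{equation}\label{eq:loss}
L(\hat f,f)=\frac1{2K}\,\min_{e=\pm1}\ \inf_{\psi}\ \|\hat f-e\,f\circ\psi\|^2,
\end{equation}
where $\psi$ ranges over Lipschitz homeomorphisms of $\T$ with strain at most
$6\eta$. The risk is minimax over the warps and averaged over the signal and
noise,
\[\cR_N=\inf_{\hat f}\ \sup_{\psi_1,\ldots,\psi_N\in\Psi}\E[L(\hat f,f)].\]
The estimator may depend on $s$, $A$ and $\sigma$. The trivial choice $\hat f=0$
gives $\cR_N\leq1+o(1)$.

\begin{Theorem}[High noise]\label{thm:high}
Suppose $v>1-a/s$. Fix $\gamma>0$ and an integer $m\geq3$, and set
$N_m=A\sigma^{2m}/\ell_*^{m-2}$.
\begin{enumerate}[(a)]
\item If $A<\ell_*^{m-2}$ and $N\geq K^\gamma N_m$, then $\cR_N\to0$.
\item If $A>\ell_*^{m-3}$ and $N\leq K^{-\gamma}N_m$, then $\cR_N\to1$.
\end{enumerate}
\end{Theorem}

\noindent Unless $A$ is an integer power of $\ell_*$, both parts apply with
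$m=3+\lfloor\log A/\log\ell_*\rfloor$.

\begin{Theorem}[Low noise]\label{thm:low}
Suppose $v<1-a/s$, and fix $\gamma>0$. Then $\cR_N\to0$ if
$N\geq K^\gamma\sigma^2$, and $\cR_N\to1$ if $N\leq K^{-\gamma}\sigma^2$.
\end{Theorem}

\begin{Theorem}[Lower moments do not suffice]\label{thm:moments}
Let $m\geq3$ satisfy $A>\ell_*^{m-3}$, and fix $B>0$. For large $K$ there is a
probability law on $\Psi$ with the following property. Suppose one is given the
population moments $\E_\psi[(PU_\psi F)^{\otimes j}]$ for $j=1,\ldots,m-1$, with
an independent $\Normal(0,K^{-2B})$ error in each entry. Then every estimator
based on these data has $\E[L(\hat f,f)]\geq1-o(1)$.
\end{Theorem}

\begin{Remark}
The lower bounds hold even for i.i.d.\ warps with a known law. The proofs show
that the sign $e$ in (\ref{eq:loss}) can be fixed to $+1$, except in Theorem
\ref{thm:high}(a) with $m$ even. We do not settle the boundary cases
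$\sigma^2=\ell_s$ and $A=\ell_*^j$, or the case $a=1$ of constant strain. The
results concern the threshold for consistency and do not give the rate at which
the risk decays above it.
\end{Remark}

\section{Preliminaries}\label{sec:prelim}

Sections \ref{sec:prelim}--\ref{sec:match} concern the upper bounds. By
discarding samples we may assume $N\leq K^C$. Fix an accuracy
$\delta_0\in(0,1/100)$, on which constants may depend. Put $s_0=\min(s,2)$ in
high noise and $s_0=s$ in low noise. In both cases $\|h\|_{C^s}\leq1$ implies
$\|h\|_{C^{s_0}}\leq1$. From now on $q=\lceil s_0\rceil-1$, so $q=1$ in high
noise. The window length is $\ell=K^{-\gamma_0}\ell_{s_0}$. We take
$\gamma_0>0$ so small that $\eta\ell\geq K^c$, that $\sigma^2\leq K^{-c}\ell$ in
low noise, and that in high noise
\begin{equation}\label{eq:params}
\zeta^2:=A\ell^{2-m}\leq K^{-c},\qquad m\gamma_0<\gamma.
\end{equation}
In high noise we also have $\ell\leq\sigma^2$ and $(\eta\ell)^2\leq A$. The
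latter gives
\begin{equation}\label{eq:zeta}
\eta\ell^{2-m/2}\leq\zeta.
\end{equation}

\subsection{Patches}

Let $\kappa:\R\to[0,1]$ be smooth and even, positive exactly on
$\delta_0<|\xi|<1$, and equal to 1 on $2\delta_0\leq|\xi|\leq1-\delta_0$. Let
$k(x)=(2\pi)^{-1}\int\kappa(\xi)^2e^{i\xi x}d\xi$. Its periodization is the
kernel of $\kappa^2$ on $\T$. The two differ by $O(K^{-\infty})$ on
$[-\pi K,\pi K)$, and we denote both by $k$. Since
$|\pi k(x)-x^{-1}\sin x|\leq3\delta_0$, we have $k\geq-k(0)/2$. Let $w\geq0$ be
a fixed smooth function, positive exactly on $(-1,1)$, multiplied by a constant
so that $k(0)\int w^2=1$.

Let $\cG_{d,r}$ be the set of polynomial maps $g:[-\ell,\ell]\to\T$ of degree at
most $d$ and strain at most $r\eta$, and put $\cG=\cG_{q^2,6}$. For $g\in\cG$,
define operators on $L^2(\T)$ by
\[W_gX(x)=w(x/\ell)\,X(g(x)),\qquad B_g=\ell^{-1/2}\,\kappa\,W_g.\]
We call $B_gX\in\cH$ a \emph{patch} of $X$. We write $W_b$ and $B_b$ when
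$g(x)=b+x$. Clearly
\begin{equation}\label{eq:Bnorms}
\|B_g\|_\op\leq C\ell^{-1/2},\qquad\|B_g\|_\HS\leq C,\qquad
\|B_gX-B_{\tilde g}\tilde X\|\leq C\|X\circ g-\tilde X\circ\tilde g\|_\infty.
\end{equation}
The typical inner product between two patches of one signal is
\[R(g,\tilde g)=\int w(t)^2\,k\big(g(\ell t)-\tilde g(\ell t)\big)\,dt
\ \in\ [-\tfrac12,1].\]

In high noise, we identify $g(x)=b+x+\varsigma x/\ell$ with
$(b,\varsigma)\in\T\times\R$ and write $dg=db\,d\varsigma$. Let
$d\mu=\varrho(\varsigma/\eta\ell)\,dg$, where $\varrho$ equals 1 on $[-2,2]$,
vanishes outside $[-3,3]$, and is linear in between. The total mass of $\mu$ is
at most $CA\ell$. To $p\in\cH$ we associate the test vectors and Gram kernel
\begin{equation}\label{eq:ug}
u_g=\sqrt\ell\,PB_g^*p,\qquad G(g,\tilde g)=\langle u_g,u_{\tilde g}\rangle.
\end{equation}

\subsection{Regular signals}

Let $\tau=\ell^{-1/2}\log^5K$, and let $C_0$ be a large constant. We call
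$X\in\cH$ \emph{regular} if it satisfies the following conditions. The last two
are imposed only in high noise.
\begin{enumerate}
\item[(R1)] $\|X\|_\infty\leq\log K$, $\|X\|^2\leq3K$, and
$\|(1-\kappa)X\|^2\leq8\delta_0K$.
\item[(R2)] $|\langle B_gX,B_{\tilde g}X\rangle-R(g,\tilde g)|\leq1/\log K$ for
all $g,\tilde g\in\cG$.
\item[(R3)] For every $p\in\cH$ with $\|p\|\leq2$, the function
$\phi(g)=\langle B_gX,p\rangle$ on $\cG$ satisfies
$\int_{|\phi|>\tau}\phi^2\,dg\leq C_0$.
\item[(R4)] For every $b\in\T$, the vectors (\ref{eq:ug}) built from $p=B_bX$
satisfy
\[\sup_{h\in\cH,\,\|h\|=1}\int\langle h,u_g\rangle^2d\mu\leq\eta\ell\log^3K,
\qquad\iint G^m\,d\mu\,d\mu\leq A\ell\log^{3m}K.\]
\end{enumerate}
A regular signal has $\|X'\|_\infty\leq\log K$ by Bernstein's inequality, and
its patches have norm $1+o(1)$. Condition (R3) is a restricted isometry
property. It says that no single vector correlates with many patches.

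\begin{Lemma}\label{lem:regular}
A signal $X\sim\Normal(0,I_\cH)$ is regular with overwhelming probability.
\end{Lemma}

\begin{Lemma}\label{lem:transfer}
With overwhelming probability, $f,X_1,\ldots,X_N$ are all regular, and the
following hold for every $i$.
\begin{enumerate}[(a)]
\item For each $b\in\T$ there is $g\in\cG_{q,2}$ with
$\|B_gX_i-B_bf\|\leq K^{-c}$.
\item For each $g\in\cG_{q,3}$ there is $\tilde g\in\cG_{q^2,5}$ with
$\|B_gX_i-B_{\tilde g}f\|\leq K^{-c}$.
\end{enumerate}
\end{Lemma}

\subsection{From patches to the signal}

The patch $B_bX$ of a regular signal is determined by a function on
$[-\ell,\ell]$ whose values and slopes are at most $\log K$. By the usual
entropy bound for Lipschitz functions and (\ref{eq:Bnorms}), the set
$\{B_bX:X\text{ regular},\,b\in\T\}$ has a $(1/\log K)$-dense subset $\cP$ with
\begin{equation}\label{eq:net}
\log|\cP|\leq C\ell\log^2K.
\end{equation}
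We fix this deterministic set of candidates. A list $\cA\subseteq\cP$ is
\emph{valid} if
\begin{enumerate}
\item[(V1)] it contains every $p\in\cP$ within distance $1/\log K$ of some
$B_bf$, and
\item[(V2)] for every $p\in\cA$ there is $g\in\cG_{q^2,5}$ with
$|\langle B_gf,p\rangle|\geq1-\delta_0$.
\end{enumerate}
Given a list $\cA$, let $\hat f$ be any regular signal such that each
$B_b\hat f$, $b\in\T$, lies within $1/\log K$ of $\cA$. If there is none, set
$\hat f=0$. There are finitely many lists, so this choice raises no issue of
measurability.

\begin{Proposition}\label{prop:assembly}
If $f$ is regular and $\cA$ is valid, then $L(\hat f,f)\leq C_1\delta_0+o(1)$,
where $C_1$ does not depend on $\delta_0$.
\end{Proposition}

These three results are proved in Appendix \ref{app:prelim}. Since
$\|\hat f\|^2\leq3K$ always, the loss has a bounded second moment. As $\delta_0$
is arbitrary, each upper bound will follow once we construct from the data a
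list that is valid with probability $1-o(1)$.

\section{Method-of-moments estimator}\label{sec:mom}

In this section we work under the assumptions of Theorem \ref{thm:high}(a).
Define the Hermite polynomials with variance $z$ by
$e^{tx-zt^2/2}=\sum_jH_j(x;z)t^j/j!$. They satisfy
\begin{equation}\label{eq:addition}
H_m(x+y;z+z')=\sum_{j=0}^m\binom mjH_{m-j}(x;z)H_j(y;z').
\end{equation}
The estimator is as follows.
\begin{enumerate}
\item For each candidate $p\in\cP$ and each sample $y$, compute
\[S(y,p)=\ell^{-m/2}\int H_m\big(\langle y,u_g\rangle;(1+\sigma^2)\|u_g\|^2\big)
\,d\mu(g).\]
\item Split the samples into $\lceil\ell\log^3K\rceil$ groups of equal size,
discarding any remainder. Let $\hat S(p)$ be the median of the group averages of
$S(y^{(i)},p)$.
\item Let $\cA=\{p\in\cP:\hat S(p)\geq J_0-\delta_1/2\}$, with the constants
$J_0,\delta_1$ of Lemma \ref{lem:rigid} below, and form $\hat f$ from $\cA$.
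\end{enumerate}

\subsection{Removing the background}

For $y=X+\sigma\eps$, identity (\ref{eq:addition}) shows that the mean of
$S(y,p)$ over the noise is
\[\bar S(X,p)=\ell^{-m/2}\int H_m\big(\sqrt\ell\,\phi(g);\|u_g\|^2\big)\,d\mu(g),
\qquad\phi(g)=\langle B_gX,p\rangle.\]
At most points $g$, the correlation $\phi(g)$ has order $\ell^{-1/2}$. The total
absolute contribution of these points is then of order $A\ell^{1-m/2}$, which
may be far larger than the contribution of a true match. The next lemma shows
that they cancel, even for a candidate chosen after seeing $X$. Let
\[J(X,p)=\int_{|\phi|>\tau}\phi^m\,d\mu.\]

\begin{Lemma}\label{lem:background}
Let $X\sim\Normal(0,I_\cH)$. With overwhelming probability,
$|\bar S(X,p)-J(X,p)|\leq K^{-c}$ for all $p\in\cP$.
\end{Lemma}

\begin{proof}
Fix $p\in\cP$. Then $\|u_g\|\leq C$, and the bounds of (R4) hold. We omit the
variance argument $\|u_g\|^2$ from the Hermite polynomials. Let $\mathcal Z$ be
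the set of $Z\in\cH$ such that $\sup_g|\langle Z,u_g\rangle|\leq\log K$ and
\[\Big|\int H_m(\langle Z,u_g\rangle)\,d\mu\Big|^2
+\Big\|\int H_{m-1}(\langle Z,u_g\rangle)\,u_g\,d\mu\Big\|^2
\leq8\,m!\iint G^m\,d\mu\,d\mu.\]
For standard Gaussian $Z$, the left side has mean $(m!+(m-1)!)\iint G^m$. So
$\mathcal Z$ has Gaussian measure at least $1/2$. By the Gaussian isoperimetric
inequality \citep{borell}, with probability at least $1-\exp(-\ell\log^3K/2)$ we
can write
\[X=Z+h,\qquad Z\in\mathcal Z,\qquad\|h\|^2\leq\ell\log^3K.\]
By (\ref{eq:net}) and Lemma \ref{lem:regular}, we may assume that such a
decomposition exists for every $p\in\cP$ and that $X$ is regular.

Put $x=\langle Z,u_g\rangle$ and $y=\langle h,u_g\rangle$, so that
$x+y=\sqrt\ell\,\phi(g)$. Expand
\[H_m(x+y)=H_m(x)+mH_{m-1}(x)y+\Xi,\qquad
\Xi=\sum_{j=2}^m\binom mjH_{m-j}(x)y^j.\]
The first two terms contribute
$\preceq\ell^{-m/2}\sqrt\ell\sqrt{A\ell}=\zeta$ to $\bar S$, in absolute value.
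Where $|\phi|\leq\tau$, we have $|x|,|y|\preceq1$ and hence $|\Xi|\preceq y^2$.
By (R4) and (\ref{eq:zeta}), this region contributes
$\preceq\ell^{-m/2}\eta\ell\,\|h\|^2\preceq\zeta$. Where $|\phi|>\tau$, we have
$|x|\leq\log K\leq|x+y|$, so $|\Xi-(x+y)^m|\preceq|x+y|^{m-1}$. This region
therefore contributes $J(X,p)$, with an error
$\preceq\ell^{-1/2}\int_{|\phi|>\tau}|\phi|^{m-1}d\mu$. The last integral is
bounded by (R3), because $m\geq3$ and $|\phi|\leq2$.
\end{proof}

\subsection{Rigidity of the peaks}

It remains to understand which candidates make $J$ large. A candidate might
match several places in part, or match a filtered version of one place. We show
that both are strictly worse than a true match. For $\lambda\in\R^2$, let
\[R(\lambda)=\int w(t)^2k(\lambda_1+\lambda_2t)\,dt,\qquad
J_0=\int_{\R^2}R(\lambda)^m\,d\lambda.\]

\begin{Lemma}\label{lem:rigid}
There is a constant $\delta_1>0$ such that the following hold, uniformly over
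regular $X$ and $p\in\cP$.
\begin{enumerate}[(a)]
\item If $J(X,p)\geq J_0-\delta_1$, then $|\phi(g)|\geq1-\delta_0/2$ for some
$g\in\cG_{1,3}$.
\item If $\phi(g)\geq1-o(1)$ for some $g\in\cG_{1,2}$, then $J(X,p)=J_0+o(1)$.
\end{enumerate}
\end{Lemma}

The proof is in Appendix \ref{app:mom}. Its starting point is that shifts and
stretches which move the window by a bounded number of pixels commute in the
limit. Near each peak, $\phi$ is thus obtained from $R$ by a Fourier multiplier
on $\R^2$. The value $J_0$ is attained only when there is a single peak and its
multiplier is a character, up to sign.

\subsection{Proof of Theorem \ref{thm:high}(a)}

\begin{Lemma}\label{lem:variance}
For regular $X$ and $p\in\cP$, we have
$\Var_\eps[S(X+\sigma\eps,p)]\preceq A\sigma^{2m}\ell^{1-m}$.
\end{Lemma}

\begin{proof}
Let $a_j(g)=H_{m-j}(\sqrt\ell\,\phi(g);\|u_g\|^2)$. By (\ref{eq:addition}) and
the orthogonality of Hermite polynomials, the variance equals
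\[\ell^{-m}\sum_{j=1}^m\binom mj^2j!\;\sigma^{2j}
\iint G(g,\tilde g)^ja_j(g)a_j(\tilde g)\,d\mu\,d\mu.\]
For $j=m$ the double integral is $\preceq A\ell$ by (R4). Let $j<m$. The first
bound of (R4) says that $G$ has operator norm $\preceq\eta\ell$ on $L^2(\mu)$.
The same is true of its entrywise power $G^j$, by Schur's inequality for
positive semidefinite kernels with bounded diagonal. Splitting at $|\phi|=\tau$
and using (R3) gives $\int a_j^2\,d\mu\preceq A\ell+\ell^{m-j}$. Finally,
$\sigma^{2j}\eta\ell\,(A\ell+\ell^{m-j})\leq2\sigma^{2m}A\ell$ because
$\ell\leq\sigma^2$.
\end{proof}

Condition on $F$, and assume the conclusions of Lemma \ref{lem:transfer} and of
Lemma \ref{lem:background} for each $X_i$. The samples are then independent. By
Lemma \ref{lem:variance} and (\ref{eq:params}), each group average has variance
$\preceq A\sigma^{2m}\ell^{2-m}/N\leq K^{-c}$. It is therefore within
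$\delta_1/5$ of its mean with probability at least $9/10$. By Hoeffding's
inequality and (\ref{eq:net}), with overwhelming probability this holds for a
majority of the groups, for every $p\in\cP$. Then
\[\min_iJ(X_i,p)-\delta_1/4\ \leq\ \hat S(p)\ \leq\ \max_iJ(X_i,p)+\delta_1/4.\]
If $p$ is within $1/\log K$ of some $B_bf$, then Lemmas \ref{lem:transfer}(a) and
\ref{lem:rigid}(b) give $J(X_i,p)=J_0+o(1)$ for all $i$, so $p\in\cA$. If
$p\in\cA$, then $J(X_i,p)\geq J_0-\delta_1$ for some $i$, and Lemmas
\ref{lem:rigid}(a) and \ref{lem:transfer}(b) give (V2). Hence $\cA$ is valid, and
Proposition \ref{prop:assembly} completes the proof. \qed

\section{Template matching estimator}\label{sec:match}

In low noise, a true patch can be located in a single sample, so we may replace
the integral over $g$ by a maximum. Define
\[\hat S(p)=\frac1N\sum_{i=1}^N\ \max_{g\in\cG_{q,3}}\langle B_gy^{(i)},p\rangle,
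\qquad\cA=\{p\in\cP:\hat S(p)\geq1-\delta_0/2\}.\]

\begin{proof}[Proof of Theorem \ref{thm:low}, upper bound]
Let $Z_i(p)=\max_g|\langle B_g\eps^{(i)},p\rangle|$. By (\ref{eq:Bnorms}), this
is a $C\ell^{-1/2}$-Lipschitz function of $\eps^{(i)}$. Its mean is at most
$C\sqrt{\log K/\ell}$, by a net of polynomial size in the finite-dimensional
family $\cG_{q,3}$. Gaussian concentration and (\ref{eq:net}) give, with
overwhelming probability,
\[\max_{p\in\cP}\ \frac\sigma N\sum_{i=1}^NZ_i(p)
\ \preceq\ \frac\sigma{\sqrt\ell}+\frac\sigma{\sqrt N}\ \leq\ K^{-c}.\]
Thus $\hat S(p)=N^{-1}\sum_i\max_g\langle B_gX_i,p\rangle+o(1)$ uniformly in $p$.
Lemma \ref{lem:transfer}(a) now gives (V1), and Lemma \ref{lem:transfer}(b) gives
(V2). Proposition \ref{prop:assembly} completes the proof.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

All our lower bounds go through the following lemma. The lemmas of this section
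are proved in Appendix \ref{app:lower}.

\begin{Lemma}\label{lem:info}
If data $Y$ satisfy $I(F;Y)=o(K)$, then every estimator based on $Y$ has
$\E[L(\hat f,f)]\geq1-o(1)$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:low}, lower bound]
Take each $\psi_i$ to be the identity. The information is then
$(K+\frac12)\log(1+N/\sigma^2)=o(K)$.
\end{proof}

In the rest of this section, $m\geq3$ satisfies $A>\ell_*^{m-3}$. In the notation
(\ref{eq:Dj}),
\begin{equation}\label{eq:Dm}
D_{m-1}\leq K^{1-c},\qquad\sigma^{-2m}D_m=K/N_m.
\end{equation}

\subsection{A least favorable law for the warps}

Let $n$ be a large integer, and put $\delta=a/n$ and $a_k=K^{k\delta}$, so that
$a_n=A$. We write $x\lessapprox y$ if $x\leq K^{C\delta}y$ for all large $K$,
where this exponent $C$ depends only on $s,a,v,m$. Other constants may depend on
$\delta$.

For $k=1,\ldots,n-1$, choose a length $L_k$ between
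$\frac12\ell_sa_{k+1}^{1/s}$ and $\ell_sa_{k+1}^{1/s}$ such that $2\pi K/L_k$ is
an integer. Let $\beta\geq0$ be smooth, supported in $[-1,1]$, and equal to 1 on
$[-\frac12,\frac12]$. An \emph{elementary warp} is
\begin{equation}\label{eq:elementary}
\psi(x)=x+\alpha+a_{n-1}\Big(\xi_1\cos\frac xK+\xi_2\sin\frac xK\Big)
+\sum_{k=1}^{n-1}h_k(x),\qquad
h_k(x)=a_k\sum_j\xi_{k,j}\,\beta\Big(\frac x{L_k}-j\Big).
\end{equation}
Here $j$ is taken modulo $2\pi K/L_k$, the rotation $\alpha$ is uniform on $\T$,
the $\xi$'s are uniform on $[-1,1]$, and all are independent.

Since $(a_k/A)(K/L_k)^s\leq CK^{-\delta}$, an elementary warp has the form
$x+\alpha+Ah(x/K)$ with $\|h\|_{C^s}\leq CK^{-\delta}$. By the chain rule, a
composition of any fixed number $M$ of them belongs to $\Psi$ for large $K$. Our
law is that of a composition of $M$ independent elementary warps. Its unitary
operator is a product $U=U_1\cdots U_M$ of i.i.d.\ factors, and we define the
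moment operators
\[T_j=\E[(PU)^{\otimes j}].\]

We control these operators through the coincidences of two independent
elementary warps $\psi,\tilde\psi$. Let $\chi=\tilde\psi^{-1}\circ\psi$, let
$\chi^r$ be its $r$-th iterate, and let $\Lambda_r$ be the length of the set
$\{x\in\T:|\chi^r(x)-x|\leq1\}$.

\begin{Lemma}\label{lem:coincide}
\begin{enumerate}[(a)]
\item For each fixed $r\geq1$, $\E\exp(K^{-4\delta}\Lambda_r/\ell_s)\leq2$.
\item $\E\Lambda_1\leq C$, $\E\Lambda_1^2\lessapprox K/A$, and
$\E\Lambda_1^4\lessapprox K^3/A^2$.
\end{enumerate}
\end{Lemma}

Let $\Pi_j$ be the orthogonal projection onto symmetric tensors of order $j$.

\begin{Lemma}\label{lem:spectrum}
The following hold when $\delta$ is small enough.
\begin{enumerate}[(a)]
\item $\|T_1\|_\HS^2\lessapprox1$, and $\|T_j\|_\HS^2\lessapprox D_j$ for
$2\leq j\leq m$.
\item If $v>1-a/s$, then
$\sum_{j\geq m}\sigma^{-2j}\|T_j\Pi_j\|_\HS^2\lessapprox\sigma^{-2m}D_m$.
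\item Fix $B>0$. If $M$ is a large enough constant, then each $T_j$ with $j<m$ is
within Hilbert--Schmidt distance $K^{-B}$ of an operator of rank
$\lessapprox D_{m-1}$.
\end{enumerate}
\end{Lemma}

Part (c) is the reason for composing $M$ warps. A Hilbert--Schmidt bound shows
only that few singular values exceed $K^{-\delta}$. Composition raises the
remaining ones to the power $M$, which makes them invisible at a polynomial
sample size.

\subsection{Proofs of Theorems \ref{thm:high}(b) and \ref{thm:moments}}

\begin{proof}[Proof of Theorem \ref{thm:high}(b)]
Draw the warps i.i.d.\ from the above law. Let $\rho^2=1/(1+\sigma^2)$ and
$Q=\Normal(0,I_\cH)$. Let $\cL(F,y)$ be the density with respect to $Q$ of
$\rho y^{(1)}$ given $F$. Below, $\|\cdot\|_2$ is the $L^2$ norm when $F$ and
$y\sim Q$ are independent. Mehler's formula, averaged over the warp, gives the
orthogonal expansion
\[\cL=1+\sum_{j\geq1}\cL_j,\qquad
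\cL_j=\frac{\rho^j}{j!}\big\langle T_j\,{:}F^{\otimes j}{:}\,,\,
{:}y^{\otimes j}{:}\big\rangle,\qquad
\|\cL_j\|_2=\rho^j\|T_j\Pi_j\|_\HS,\]
where the colons denote Wick products \citep{janson}. Let
$\cL_<=1+\sum_{1\leq j<m}\cL_j$. Lemma \ref{lem:spectrum}(b) and (\ref{eq:Dm})
give $\|\cL-\cL_<\|_2^2\lessapprox K/N_m$.

Since $D_j\leq\ell_s^{j-1}\leq\sigma^{2j-2}$ for $j\geq2$, Lemma
\ref{lem:spectrum}(a) gives $\|\cL_<-1\|_2\leq K^{-c}$ for small $\delta$. This
variable is a Gaussian polynomial of degree less than $2m$, so by
hypercontractivity each of its $L^r$ norms is $O(K^{-c})$. As
$(\frac12-x)_+\leq|2(x-1)|^r$ for every $r\geq1$, we obtain
\begin{equation}\label{eq:positive}
\|(\tfrac12-\cL_<)_+\|_2=O(K^{-\infty}).
\end{equation}

Choose $B$ with $K^B\geq N_m$. By Lemma \ref{lem:spectrum}(c), $\cL_<$ is within
distance $mK^{-B}$ of a function $1+\sum_{i=1}^dz_i(F)b_i(y)$, where
$d\lessapprox D_{m-1}$, the $b_i$ are orthonormal in $L^2(Q)$, and
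$\E z_i^2\leq1$. Round each $z_i(F)$ to a multiple $Z_i$ of $K^{-B-1}$. The
vector $Z$ is a function of $F$ with entropy at most $Cd\log K$. Define
$q_Z=\max(\frac12,1+\sum_iZ_ib_i)$. The map $x\mapsto\max(\frac12,x)$ is
1-Lipschitz, so (\ref{eq:positive}) gives
\[\|\cL-q_Z\|_2^2\lessapprox K/N_m.\]
Let $Q_Z$ be the probability measure proportional to $q_Z\,dQ$. Two applications
of $\log x\leq x-1$ show that
\[D_{\mathrm{KL}}(\cL\,dQ\,\|\,Q_Z)
=\int\cL\log\frac\cL{q_Z}\,dQ+\log\int q_Z\,dQ
\leq\int\frac{(\cL-q_Z)^2}{q_Z}\,dQ\leq2\int(\cL-q_Z)^2\,dQ.\]
The samples $Y=(y^{(1)},\ldots,y^{(N)})$ are i.i.d.\ given $F$. Therefore
\[I(F;Y)\leq H(Z)+I(F;Y\mid Z)
\leq H(Z)+N\,\E D_{\mathrm{KL}}(\cL\,dQ\,\|\,Q_Z)
\lessapprox D_{m-1}+KN/N_m.\]
For small $\delta$ this is $o(K)$, and Lemma \ref{lem:info} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
The ordinary moments of order less than $m$ are an affine function of the Wick
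moments $T_j\,{:}F^{\otimes j}{:}$, $j<m$, and this function has norm at most
$K^m$. Let $\Sigma$ be their covariance matrix over $F$, so that
$\Tr\Sigma\leq K^C$. By Lemma \ref{lem:spectrum}(c) with $M$ large, all but
$d\lessapprox D_{m-1}$ of the eigenvalues of $\Sigma$ sum to at most $K^{-2B}$.
The information in the noisy moments is then at most
$\frac12\log\det(I+K^{2B}\Sigma)\leq Cd\log K+1=o(K)$. Apply Lemma
\ref{lem:info}.
\end{proof}

\appendix

\section{Proofs for patches and assembly}\label{app:prelim}

Let $\Dir$ be the Dirichlet kernel, that is, the kernel of $P$. It satisfies
$|\Dir(x)|+|\Dir'(x)|\leq C/(1+|x|)$ on $\T$, and $k*\Dir=k$.

\subsection{Regularity of Gaussian signals}

We use the following result \citep[Theorem 3.1]{kmr}. Let $\cB$ be a set of
matrices with Hilbert--Schmidt norms at most $d_F$ and operator norms at most
$\Delta$. Let $\Gamma$ be an upper bound for Dudley's entropy integral of $\cB$
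in the operator norm. Then for a standard Gaussian vector $X$ and $t>0$,
\begin{equation}\label{eq:kmr}
\P\Big[\sup_{B\in\cB}\big|\|BX\|^2-\|B\|_\HS^2\big|
\geq C\big(\Gamma(\Gamma+d_F)+d_F\Delta\big)+t\Big]
\leq2\exp\Big(-c\min\Big\{\frac{t^2}{\Delta^2(\Gamma+d_F)^2},\frac t{\Delta^2}\Big\}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Condition (R1) follows from Gaussian and chi-squared tail bounds, as
$\kappa\neq1$ at no more than $6\delta_0K+3$ frequencies of $\cH$. The linear and
quadratic forms in $X$ considered below depend on a bounded number of real
parameters. These range over a set of diameter $K^C$, and the forms are
$K^C$-Lipschitz in them when $\|X\|^2\leq3K$. By a union bound over a net, it is
enough to bound each form with overwhelming probability at fixed parameters.

\medskip\noindent\textbf{(R2).} We have
\[\E\langle B_gX,B_{\tilde g}X\rangle
=\frac1\ell\iint w(x/\ell)w(y/\ell)\,k(x-y)\,\Dir(g(x)-\tilde g(y))\,dx\,dy.\]
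Replace $\tilde g(y)$ by $\tilde g(x)+y-x$, and then $w(y/\ell)$ by $w(x/\ell)$.
The error is $O(\eta+1/\ell)$ because $k$ decays rapidly. The result is
$R(g,\tilde g)$ because $k*\Dir=k$. As
$\|B_g^*B_{\tilde g}\|_\HS\leq C\ell^{-1/2}$, the Hanson--Wright inequality gives
(R2).

\medskip\noindent\textbf{A trace formula.} From here on, $g$ and $\tilde g$ are
affine. Then $\tilde g^{-1}(g(x))=x+\lambda_1+\lambda_2x/\ell$, where
$\lambda=(g-\tilde g)/\tilde g'$ in the coordinates $(b,\varsigma)$. For an
operator $O$ with a smooth kernel,
\begin{equation}\label{eq:trace}
\frac1\ell\Tr(W_gW_{\tilde g}^*O)=\frac1{\tilde g'}\int
w(t)\,w\Big(t+\frac{\lambda_1+\lambda_2t}\ell\Big)\,
O(\ell t+\lambda_1+\lambda_2t,\ \ell t)\,dt.
\end{equation}

\medskip\noindent\textbf{(R3).} Taking $O=\kappa^2$ in (\ref{eq:trace}) gives
\[|\Tr(B_gB_{\tilde g}^*)|\leq C(1+|g-\tilde g|)^{-3}.\]
Indeed, for $|\lambda_1|\geq2|\lambda_2|$ this follows from the decay of $k$.
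Otherwise we integrate by parts three times, using that $k$ has bounded
antiderivatives of every order since $\kappa$ vanishes near 0. By Schur's test,
$\|\int z(g)B_g\,dg\|_\HS\leq C\|z\|_{L^2(\cG)}$.

Let $n_0=\ell/\log^8K$, and let $\cB$ consist of the restrictions to $\cH$ of
$\int z(g)B_g\,dg$ with $\|z\|_{L^2}\leq1$ and $\|z\|_{L^1}\leq\sqrt{n_0}$. We may
take $d_F=C$ and $\Delta=C\log^{-4}K$. Up to an error $K^{-4}$, the set $\cB$
lies in the convex hull of $K^C$ matrices of operator norm at most $\Delta$. We
cover it by Maurey's sampling argument. By the noncommutative Khintchine
inequality, each point of this hull is within $C\Delta\sqrt{\log K/r}$ of an
average of $r$ of these matrices. So the metric entropy of $\cB$ at a scale
$t\in[K^{-3},\Delta]$ is at most $C(\Delta/t)^2\log^2K$. At smaller scales we use
the volumetric bound $CK^2\log(1/t)$. Hence
$\Gamma\leq C\Delta\log^2K+o(1)=o(1)$, and (\ref{eq:kmr}) with $t=1$ gives
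$\sup_{B\in\cB}\|BX\|\leq C$ with overwhelming probability.

On this event, let $E\subset\cG$ have measure at most $n_0$, and take $z$
proportional to $\phi\mathbf 1_E$. This gives $\int_E\phi^2\,dg\leq4C^2$. Since
$\tau^2n_0\to\infty$, the set $\{|\phi|>\tau\}$ must have measure less than
$n_0$, and (R3) follows.

\medskip\noindent\textbf{(R4).} Let $p=B_{b_0}X$ and
$u=w(\cdot/\ell)\,\kappa p$, viewed as a function on $\R$. Its Fourier transform
$\hat u(\xi)$ is Gaussian with bounded variance, by (\ref{eq:Bnorms}). So we may
assume $|\hat u(\xi)|\leq\log K$ for $|\xi|\leq2$. For $h\in\cH$ and
$g=(b,\varsigma)$, we have $\langle h,u_g\rangle=\int h(b+g'x)u(x)\,dx$. By
Parseval's identity, the integral of its square over $b$ is at most
$\|h\|^2\log^2K$. Integrating over $|\varsigma|\leq3\eta\ell$ gives the first
bound.

For the second bound, note that $u_g=PW_g^*\kappa p$ and that
$\iint G^m=\|\int u_g^{\otimes m}d\mu\|^2$. This norm can only increase if $P$ is
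removed. So we may replace $G$ by
$\tilde G(g,\tilde g)=\langle W_g^*\kappa p,W_{\tilde g}^*\kappa p\rangle$. This is
a quadratic form in $X$ with Hilbert--Schmidt norm at most $C\ell^{-1/2}$. Its
mean is (\ref{eq:trace}) with $O=\kappa^2W_{b_0}PW_{b_0}^*\kappa^2$, whose kernel
is bounded by $C/(1+|x-y|)$. The Hanson--Wright inequality gives
\[|\tilde G(g,\tilde g)|\leq\frac{C\log K}{1+|g-\tilde g|}
+\frac{\log^2K}{\sqrt\ell}.\]
Moreover $\tilde G=0$ unless $|b-\tilde b|\leq3\ell$. As $m\geq3$, it follows that
$\int|\tilde G|^md\mu(\tilde g)\leq C(1+\eta\ell^{2-m/2})\log^{2m}K$. Now use
(\ref{eq:zeta}) and integrate over $g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Regularity follows from Lemma \ref{lem:regular} and $N\leq K^C$. Write
$\psi=\psi_i$. Since $U_\psi$ is unitary, $X_i(x)-f(\psi(x))$ is a centered
Gaussian variable with variance
\[\int_\T\Big|\Dir(y-x)-\sqrt{\psi'(y)}\,\Dir(\psi(y)-\psi(x))\Big|^2dy
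\leq C\int\min(\eta^2,t^{-2})\,dt\leq C\eta.\]
A union bound over a grid, together with (R1), shows that with overwhelming
probability
\begin{equation}\label{eq:transfer}
\max_i\|X_i-f\circ\psi_i\|_\infty\leq\sqrt\eta\,\log K.
\end{equation}
By the chain rule, $\psi^{-1}(x)=x-\alpha+A\tilde h(x/K)$ with
$\|\tilde h\|_{C^{s_0}}\leq C$. On an interval of length $O(\ell)$, both $\psi$
and $\psi^{-1}$ therefore differ from their Taylor polynomials of degree $q$ by
$O(A(\ell/K)^{s_0})=O(K^{-\gamma_0})$, and the derivatives differ by $o(\eta)$.
For (a), let $g$ be the Taylor polynomial of $x\mapsto\psi^{-1}(b+x)$. For (b),
let $\tilde g$ be the Taylor polynomial of $\psi$ at $g(0)$, composed with $g$.
The claims follow from (\ref{eq:Bnorms}), (\ref{eq:transfer}) and
$\|f'\|_\infty\leq\log K$.
\end{proof}

\subsection{Assembly}

\begin{proof}[Proof of Proposition \ref{prop:assembly}]
By (V1), $f$ itself is an admissible choice, so $\hat f$ is regular and all its
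patches $B_b\hat f$ are close to $\cA$. By (V2), for each $b\in\T$ there are
$g_b\in\cG_{q^2,5}$ and $e_b=\pm1$ with
\begin{equation}\label{eq:match}
\|B_b\hat f-e_bB_{g_b}f\|^2\leq3\delta_0.
\end{equation}
Divide $\T$ into equal cells with length in $[\ell/2,\ell]$. Take an equally
spaced grid that contains the cell centers and has $n_1=\lceil\log^2K\rceil$
points per cell. Let $\chi_b(x)=g_b(x-b)$.

\emph{Neighboring matches agree.} Let $b$ and $b'=b+t$ be consecutive grid
points, and put $\tilde g=g_{b'}(\cdot-t)$. Since $t=o(\ell)$ and the degree is
bounded, $\tilde g\in\cG$. Translate the patches in (\ref{eq:match}) for $b'$ by
$t$, and move their window back to the origin. By (R1), moving the window changes
each patch by $O(t\log K/\ell)=o(1)$. So
$\|B_b\hat f-e_{b'}B_{\tilde g}f\|^2\leq3\delta_0+o(1)$. Together with
(\ref{eq:match}) and (R2), this gives
\[e_be_{b'}R(g_b,\tilde g)\geq1-6\delta_0-o(1)\geq3/4.\]
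As $R\geq-1/2$, the signs agree. Call their common value on the grid $e$. As $k$
decays, $|g_b-\tilde g|\leq C$ on a subset of $[-\ell,\ell]$ of length at least
$c\ell$. The difference $g_b-\tilde g$ varies by $o(K)$, so this holds for one
lift of it to a real polynomial. The Remez inequality then gives
$|\chi_b-\chi_{b'}|\leq C$ on $[b-\ell,b+\ell]$.

\emph{Gluing.} On the cell with center $b$, define $\psi=\chi_b$. Summing the last
bound over $n_1$ grid steps shows that $\psi$ jumps by at most $Cn_1$ between
adjacent cells. Remove each jump by adding a linear function of slope at most
$\eta$ on an adjacent interval of length $Cn_1/\eta$. The result is a continuous
map of $\T$ with strain at most $6\eta$. It thus has degree one and is a
homeomorphism. Because $\eta\ell\geq K^c$, the modified intervals contribute
$o(K)$ to $\|\hat f-ef\circ\psi\|^2$, by (R1).

\emph{The error.} Let $X$ be regular and $g\in\cG$. For each $y$, (R1) bounds the
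$L^2$ distance between $(W_gX)(\cdot-y)$ and $W_g[X(\cdot-y)]$ by
$C\sqrt\ell\,|y|(\eta+1/\ell)\log K$. Integrating against the kernel of $\kappa$
gives $\|\kappa W_gX-W_g\kappa X\|=o(\sqrt\ell)$. Hence (\ref{eq:match}) implies
\[\|W_b\hat f-eW_{g_b}f\|\leq\sqrt{3\delta_0\ell}+\|W_b(1-\kappa)\hat f\|
+\|W_{g_b}(1-\kappa)f\|+o(\sqrt\ell).\]
Square this and sum over the cell centers. The windows have bounded overlap. So do
their images, because the points $\chi_b(b)=\psi(b)$ are $\ell/3$-separated. By
(R1), the sum is at most $C\delta_0K+o(K)$. Finally, $w$ is bounded below on
$[-\frac12,\frac12]$, so the sum controls the squared error on the cells. The
overlap bounds and the bounds on $w$ do not depend on $\delta_0$.
\end{proof}

\section{Proofs for method-of-moments estimation}\label{app:mom}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
The substitution $\omega=(\xi,\xi t)$ shows that
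\[R(\lambda)=\int_{\R^2}e^{i\langle\omega,\lambda\rangle}\nu(\omega)\,d\omega,
\qquad\nu(\xi,\xi')=\frac{\kappa(\xi)^2w(\xi'/\xi)^2}{2\pi|\xi|}.\]
The probability density $\nu$ is smooth and compactly supported. It is positive
exactly on $\cD\cup(-\cD)$, where
$\cD=\{(\xi,\xi'):\delta_0<\xi<1,\ |\xi'|<\xi\}$ is open and convex. In particular
$R$ decays rapidly.

Consider any sequence $K\to\infty$ with regular signals $X,\tilde X$ and
$p=B_b\tilde X$. It suffices to prove two statements along a subsequence. First,
if $\liminf J\geq J_0$, then $\max_{\cG_{1,3}}|\phi|\to1$. Second, under the
hypothesis of (b), $J\to J_0$.

\medskip\noindent\textbf{Step 1: Extracting the peaks.} By (R2),
$|\phi(g)-\phi(\tilde g)|\leq C|g-\tilde g|+o(1)$. With (R3), this shows that for
each fixed $t>0$ the set $\{g\in\cG_{1,3}:|\phi(g)|>t\}$ is covered by a bounded
number of unit balls centered in $\cG_{1,3}$. List these centers for
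$t=1,\frac12,\frac13,\ldots$. Pass to a diagonal subsequence on which the distance
between any two of them either stays bounded or diverges, and keep one center
from each class of mutually bounded ones. This gives at most countably many
centers $g^1,g^2,\ldots$, with diverging mutual distances. For each $t$, the above
level set eventually lies within a bounded distance of finitely many of them.

Along a further subsequence, $\phi(g^j+\cdot)$ converges locally uniformly to a
continuous function $\phi_j$ on $\R^2$. We may also assume that the density of
$\mu$ near $g^j$ converges to a constant $\varrho_j\in[0,1]$, because
$\eta\ell\to\infty$.

\medskip\noindent\textbf{Step 2: A spectral representation.} Let
$g,\tilde g\in\cG_{1,4}$, fix $\lambda\in\R^2$, and put
$\chi(x)=x+\lambda_1+\lambda_2x/\ell$. The map $g+\lambda$ differs from
$g\circ\chi$ by $O(\eta)$ on the window. So by (R1),
\[\langle B_{g+\lambda}X,B_{\tilde g+\lambda}\tilde X\rangle
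=\frac1\ell\iint w(x/\ell)w(y/\ell)k(x-y)\,X(g(\chi(x)))\,
\tilde X(\tilde g(\chi(y)))\,dx\,dy+o(1).\]
Change variables to $\chi(x)$ and $\chi(y)$. This alters the weight
$\ell^{-1}w(x/\ell)w(y/\ell)k(x-y)$ by $O(1/\ell)$ in $L^1$. Hence
\begin{equation}\label{eq:stationary}
\langle B_{g+\lambda}X,B_{\tilde g+\lambda}\tilde X\rangle
=\langle B_gX,B_{\tilde g}\tilde X\rangle+o(1).
\end{equation}
Put $v_0(\lambda)=B_{(b,0)+\lambda}\tilde X$, and $v_j(\lambda)=B_{g^j+\lambda}X$
for $j\geq1$. By (R2) and (\ref{eq:stationary}),
\[\langle v_j(\lambda),v_{j'}(\lambda')\rangle\to\begin{cases}
R(\lambda-\lambda')&\text{if }j=j',\\
\phi_j(\lambda-\lambda')&\text{if }j\geq1,\ j'=0,\\
0&\text{if }j\neq j'\text{ and }j,j'\geq1.\end{cases}\]
Any finite block of this limit is a continuous, positive definite, matrix-valued
function of $\lambda-\lambda'$. By Bochner's theorem, its matrix of spectral
measures is positive semidefinite. Taking a Schur complement, we find functions
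$z_j$ with $z_j(-\omega)=\overline{z_j(\omega)}$ such that
\begin{equation}\label{eq:multipliers}
\phi_j(\lambda)=\int e^{i\langle\omega,\lambda\rangle}z_j(\omega)\nu(\omega)\,d\omega,
\qquad\sum_{j\geq1}|z_j(\omega)|^2\leq1.
\end{equation}
In particular $\sum_j\int|\phi_j|^m\leq\sum_j\int\phi_j^2\leq\int R^2<\infty$.

By (R3), the region $\tau<|\phi|\leq t$ contributes at most $C_0t^{m-2}$ to $J$.
Letting $t\to0$ and applying Plancherel's identity, we obtain
\begin{equation}\label{eq:Jlimit}
J\to\sum_j\varrho_j\int\phi_j^m
=(2\pi)^2\int_{\Sigma}\Big(\sum_j\varrho_j\prod_{i=1}^mz_j(\omega_i)\Big)
\prod_{i=1}^m\nu(\omega_i)\,d\omega_1\cdots d\omega_{m-1}.
\end{equation}
Here $\Sigma$ is the set of $m$-tuples in $\cD\cup(-\cD)$ that sum to zero. The
same integral without the factor in parentheses equals $J_0$.

Under the hypothesis of (b), some $j$ has $\varrho_j=1$ and $\phi_j(\lambda_0)=1$
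at some point $\lambda_0$. By (\ref{eq:multipliers}),
$z_j(\omega)=e^{-i\langle\omega,\lambda_0\rangle}$ and all the other multipliers
vanish, almost everywhere on $\cD\cup(-\cD)$. So (\ref{eq:Jlimit}) equals $J_0$,
which proves (b).

\medskip\noindent\textbf{Step 3: The case of equality.} Every
$\omega\in\cD\cup(-\cD)$ occurs in some tuple of $\Sigma$. For even $m$, use pairs
$(\omega,-\omega)$. For odd $m$, use such pairs together with one of
$(\omega,\omega,-2\omega)$ and $(\omega,-\omega/2,-\omega/2)$.

Suppose that $\liminf J\geq J_0$, and write $z=(z_j)_{j\geq1}$. By H\"older's
inequality, the factor in parentheses in (\ref{eq:Jlimit}) has modulus at most
\[\prod_i\|z(\omega_i)\|_{\ell^m}\leq\prod_i\|z(\omega_i)\|_{\ell^2}\leq1.\]
So it equals 1 almost everywhere on $\Sigma$. Since $m>2$, at almost every tuple
the vectors $z(\omega_i)$ are then supported on one common index $j$, for which
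$\varrho_j=1$ and $\prod_iz_j(\omega_i)=1$. It follows that for every $j$,
\[z_j(\omega_1)\cdots z_j(\omega_{m-1})=z_j(\omega_1+\cdots+\omega_{m-1})
\quad\text{almost everywhere on }\Sigma.\]
Integrating gives $(z_j\nu)^{*(m-1)}=z_j\cdot\nu^{*(m-1)}$ almost everywhere on
$\cD$. Both convolutions are continuous, and the second is positive on $\cD$. So
each $z_j$ has a continuous version, with $|z_j|\in\{0,1\}$. As $\cD$ is
connected, exactly one $z_j$ is nonzero, and $\prod_iz_j(\omega_i)=1$ on all of
$\Sigma$.

Perturb the first three entries of a tuple in $\Sigma$ by $x$, $y$ and $-x-y$. The
local continuous phases of $z_j$ at these entries satisfy
$\theta_1(x)+\theta_2(y)+\theta_3(-x-y)=\text{const}$. This is Pexider's equation,
so they are affine. By connectedness,
$z_j(\omega)=e^{i\theta}e^{-i\langle\omega,\lambda_0\rangle}$ on $\cD$ for some
$\theta$ and $\lambda_0$. For odd $m$, the tuple $(\omega,\omega,-2\omega)$ padded
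with pairs gives $e^{i\theta}=1$. For even $m$, the tuple
$(\omega,\omega,\omega,-3\omega)$ padded with pairs gives $e^{i\theta}=\pm1$. Thus
$|\phi_j(\lambda_0)|=1$. Since $\varrho_j=1$, the point $g^j+\lambda_0$ belongs to
$\cG_{1,3}$ for large $K$. This proves (a).
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:info}]
For a unit vector $u\in L^2(\T)$, let
$Z(u,f)=\sup_\psi|\langle u,f\circ\psi\rangle|$, over the warps allowed in
(\ref{eq:loss}). Let $z(u)=\E Z(u,f)$. These warps have a $\sqrt\eta$-net in the
uniform norm with log-cardinality at most $CK\sqrt\eta$, and
$\E\|f'\|_\infty\leq\log K$. So, uniformly in $u$,
\[z(u)\leq C\sqrt K\,\big(\eta^{1/4}+\eta^{1/2}\log K\big)=o(\sqrt K).\]
As $Z(u,\cdot)$ is 2-Lipschitz, $\E\exp(c(Z(u,f)-z(u))^2)\leq2$ for each fixed
$u$. Let $\hat u$ be a unit vector proportional to $\hat f$. The
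Donsker--Varadhan inequality gives
\[c\,\E\big(Z(\hat u,f)-z(\hat u)\big)^2\leq I(F;Y)+\log2.\]
Hence $\E Z(\hat u,f)^2=o(K)$. Finally, the squared distance from $f\circ\psi$ to
the line spanned by $\hat u$ is at least $\|f\|^2/(1+6\eta)-Z(\hat u,f)^2$.
\end{proof}

\subsection{Coincidences of two warps}

\begin{proof}[Proof of Lemma \ref{lem:coincide}]
(a) Fix $\tilde\psi$. We integrate out the scales of $\psi$ one at a time. For
$k=0,\ldots,n-1$, let $\psi_k$ be (\ref{eq:elementary}) with $h_1,\ldots,h_k$
removed. Put $\chi_k=\tilde\psi^{-1}\circ\psi_k$ and $d_k(x)=\chi_k^r(x)-x$. All
these warps have strain $o(1)$. So there is $C_2\geq1$ with
$|\chi_k^i-\chi_{k-1}^i|\leq C_2a_k$ for $i\leq r$. Define
\[E_k=\{x\in\T:|d_k(x)|\leq2C_2a_k\},\qquad Y_k=|E_k|/a_k.\]
Then $E_{k-1}\subseteq E_k$ and $\Lambda_r\leq Y_0$. Also
$Y_{n-1}\leq2\pi K^\delta/\eta\leq2\pi K^\delta\ell_s$.

Condition on $\psi_k$, and fix $x$. Choose $j$ with $|x/L_k-j|\leq\frac12$. All
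the warps are increasing and $\beta\geq0$, so the chain rule gives
$\partial d_{k-1}(x)/\partial\xi_{k,j}\geq a_k/2$. The total range of $d_{k-1}(x)$
is $O(a_k)=o(K)$. Hence $x\in E_{k-1}$ with conditional probability at most
$Ca_{k-1}/a_k$, and
\[\E[Y_{k-1}\mid\psi_k]\leq CY_k.\]
Divide $\T$ into intervals $I$ of length $L_k$, and write
$Y_{k-1}=\sum_IY_I$ accordingly. Then
$0\leq Y_I\leq L_k/a_{k-1}\leq\ell_sK^{2\delta}$. The variable $Y_I$ depends only
on those $\xi_{k,j}$ whose bumps come within $C_2a_k$ of one of
$I,\chi_k(I),\ldots,\chi_k^{r-1}(I)$. Since $a_k\leq2\eta L_k$, each $Y_I$ depends
on boundedly many coefficients, and each coefficient affects boundedly many
$Y_I$. So the $Y_I$ can be divided into a bounded number of families, each
consisting of independent variables. By H\"older's inequality and the bound
$e^x\leq1+2x$ on $[0,1]$,
\[\E[e^{tY_{k-1}}\mid\psi_k]\leq\exp\big(2t\,\E[Y_{k-1}\mid\psi_k]\big)
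\leq e^{CtY_k}\qquad\text{for }0\leq t\leq K^{-3\delta}/\ell_s.\]
Apply this $n-1$ times, starting from $t=K^{-4\delta}/\ell_s$. We obtain
$\E e^{t\Lambda_r}\leq\exp(2\pi C^nK^{-3\delta})\leq2$.

(b) We have $\Lambda_1\leq|E|$, where $E=\{x:|\psi(x)-\tilde\psi(x)|\leq2\}$.
Condition on everything except the variables $\alpha$ and $\xi=(\xi_1,\xi_2)$ of
$\psi$. Put $A_0=a_{n-1}=AK^{-\delta}$ and $e(t)=(\cos t,\sin t)$. Consider points
$x_i=Kt_i$, and let $d_{ij}$ be the circular distance between $t_i$ and $t_j$.

Given $\xi$, the event $x_1\in E$ has probability at most $C/K$. If also
$x_i\in E$, then $A_0\langle\xi,e(t_i)-e(t_1)\rangle$ lies in a specified interval
of length 8. The determinant of $e(t_2)-e(t_1)$ and $e(t_3)-e(t_1)$ has modulus
comparable to $d_{12}d_{13}d_{23}$. Therefore
\[\P[x_1,x_2\in E]\leq\frac CK\min\Big(1,\frac1{A_0d_{12}}\Big),\qquad
\P[x_1,x_2,x_3\in E]\leq\frac CK\min\Big(1,\frac1{A_0^2d_{12}d_{13}d_{23}}\Big).\]
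Integration gives $\E|E|\leq C$ and $\E|E|^2\leq CK\log K/A_0$. For the fourth
moment, label the four points so that $u=d_{12}$ is the largest distance. Then
$t_4$ ranges over a length at most $2u$, and $\max(d_{13},d_{23})\geq u/2$.
Integrating the three-point bound over $t_3$ and $t_4$ gives
\[\E|E|^4\leq CK^3\int_0^\pi u\,\min\Big(1,\frac{\log K}{A_0^2u^2}\Big)du
\leq\frac{CK^3\log^2K}{A_0^2}.\qedhere\]
\end{proof}

\subsection{Singular values of the moment operators}

\begin{proof}[Proof of Lemma \ref{lem:spectrum}]
Let $\Omega$ be the multiplier with symbol $\varphi(K^{-\delta}\xi)$, where
$\varphi:\R\to[0,1]$ is smooth and even, equal to 1 on $[-1,1]$, and supported in
$[-2,2]$. Define the one-step operators $S_j=\E[(\Omega U_1)^{\otimes j}]$. As
$P=P\Omega$, we have
$T_j=P^{\otimes j}S_j\,\E[(U_2\cdots U_M)^{\otimes j}]$. All three factors are
contractions that commute with $\Pi_j$. So it suffices to prove (a) and (b) for
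$S_j$.

Let $V=\Omega U_\psi U_{\tilde\psi}^*\Omega=\Omega U_\chi\Omega$. Then
\begin{equation}\label{eq:replica}
\|S_j\|_\HS^2=\E[(\Tr V)^j],\qquad
\|S_j\Pi_j\|_\HS^2=\E\Tr(V^{\otimes j}\Pi_j).
\end{equation}
Let $\mathsf o$ be the kernel of $\Omega^2$. It satisfies $\|\mathsf o\|_{L^1}\leq C$
and $\|\mathsf o\|_\infty\leq CK^\delta$, and it is $O(K^{-\infty})$ outside
$|x|\leq K^{-\delta/2}$. For fixed $r$, with $x_{r+1}=x_1$,
\begin{equation}\label{eq:traceV}
|\Tr V^r|=\Big|\int_{\T^r}\prod_{i=1}^r\sqrt{\chi'(x_i)}\,
\mathsf o\big(\chi(x_i)-x_{i+1}\big)\,dx\Big|
\leq CK^\delta\Lambda_r+O(K^{-\infty}).
\end{equation}

(a) By Lemma \ref{lem:coincide}(a), $\Lambda_1\leq\ell_sK^{5\delta}$ with
overwhelming probability. So for fixed $j\geq i\geq1$,
\begin{equation}\label{eq:raise}
\E\Lambda_1^j\leq(\ell_sK^{5\delta})^{j-i}\,\E\Lambda_1^i+O(K^{-\infty}).
\end{equation}
If $s\leq2$, then $\ell_s=\ell_*$ and $D_2=K/A$. Lemma \ref{lem:coincide}(b) and
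(\ref{eq:raise}) with $i=2$ give $\E\Lambda_1^j\lessapprox D_j$ for
$2\leq j\leq m$. If $s>2$, then $\ell_*^2=K^2/A>A$, which forces $m\leq4$. In this
case $D_4=K^3/A^2$ and $D_3=\sqrt{D_2D_4}$, so the same bound follows from Lemma
\ref{lem:coincide}(b) and the Cauchy--Schwarz inequality. Together with
$\E\Lambda_1\leq C$, (\ref{eq:replica}) and (\ref{eq:traceV}), this proves (a).

(b) Let $v_0=v-(1-a/s)>0$ and $t=K^{-v_0/2}/\ell_s$. The generating function for
the traces of symmetric powers, as in Molien's formula, gives
\[\sum_{j\geq0}t^j\|S_j\Pi_j\|_\HS^2=\E\det(I-tV)^{-1}
=\E\exp\Big(\sum_{r\geq1}\frac{t^r}r\Tr V^r\Big).\]
Since $V$ is a contraction of rank at most $K^2$, the terms with $r>6/v_0$ sum to
$o(1)$. For the other terms we use (\ref{eq:traceV}), H\"older's inequality and
Lemma \ref{lem:coincide}(a). When $\delta<v_0/11$, these show that the expectation
is at most $C$. As $\sigma^{-2}=K^{-v_0/2}t$,
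\[\sum_{j>j_0}\sigma^{-2j}\|S_j\Pi_j\|_\HS^2\leq CK^{-v_0j_0/2}\leq\sigma^{-2m}\]
for a constant $j_0$ that depends only on $s,a,v,m$. For $m\leq j\leq j_0$, we use
(\ref{eq:raise}) with $i=m$. It gives
$\|S_j\|_\HS^2\lessapprox\ell_s^{j-m}D_m\leq\sigma^{2(j-m)}D_m$. Summing proves (b).

(c) The derivatives of every positive order of an elementary warp are bounded
uniformly in $K$. The same holds for a composition of at most $M$ of them, and for
its inverse. So for $k\leq M$ and every $r$,
\[\|PU_1\cdots U_k(I-\Omega)\|_\op
\leq K^{-r\delta}\,\|\partial_x^r(U_1\cdots U_k)^*P\|_\op\leq C_rK^{-r\delta}.\]
A telescoping sum gives $PU=P(\Omega U_1)\cdots(\Omega U_M)+O(K^{-\infty})$ in
operator norm. By independence,
\[T_j=P^{\otimes j}S_j^M+O(K^{-\infty}).\]
Using the singular value decomposition, write $S_j=S'+S''$, where
$\|S''\|_\op\leq K^{-\delta}$ and $S'$ has rank at most
$K^{2\delta}\|S_j\|_\HS^2$. For $j<m$, this rank is $\lessapprox D_{m-1}$ by (a).
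The operator
\[S_j^M-(S'')^M=\sum_{i=0}^{M-1}S_j^i\,S'\,(S'')^{M-1-i}\]
has at most $M$ times that rank. So $T_j$ is within $2K^{-M\delta}$, in operator
norm, of the operator $P^{\otimes j}(S_j^M-(S'')^M)$, which has rank
$\lessapprox D_{m-1}$. Both take values in $\cH^{\otimes j}$, so their
Hilbert--Schmidt distance is at most $2(2K+1)^{j/2}K^{-M\delta}$. This is less
than $K^{-B}$ for large $M$.
\end{proof}

\end{document}
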